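# Bounding the Convergence of Visual Bit Boosting without Convexity or Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Boosting can learn a visual codebook and a classifier together from images labeled only by the categories they contain. Yang, Jin, Sukthankar and Jurie gave such an algorithm and bounded its non-convex objective by a product with one factor per iteration. With $m$ categories that product cannot fall below $1/m$, so it provides no rate of convergence. This paper determines the rate of the same algorithm. For every run, the relative gap between the objective and its limit is at most $(1+o(1))/\sum_{t\le T}\gamma_t^2$, where $\gamma_t$ is the edge in iteration $t$, and the constant 1 is optimal. When bits are chosen approximately greedily from any family closed under complement, the gap is $O(1/T)$ with no assumption on the edges. Moreover, only $O(1/\epsilon)$ iterations have a gradient of size at least $\epsilon$, where the standard non-convex analysis allows $O(1/\epsilon^2)$. Both orders are tight. The main tool is a global gradient inequality for rational functions of exponentials, with explicit constants that do not depend on the coefficients.*

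## 1. Introduction

Boosting offers a direct way to learn an image representation from weakly labeled data. An image is treated as a bag of local features, each iteration adds one binary test per category, and the weighted tests serve as both codebook and classifier. Yang *et al*. [16] call these tests "visual bits". Their main result (Theorem 3 in [16]) bounds the training objective by a product of per-iteration factors, which they interpret as exponential decrease when the combination weights are not small.

Since this objective cannot approach zero, the relevant question is how fast it approaches its limit. Several works answer that question in related settings. Mukherjee *et al*. [11] prove that AdaBoost approaches its optimal loss at the rate $O(1/T)$ without weak learning, and that this is tight. Telgarsky [15] obtains this rate for a class of convex losses. Ye and Li [17] give rates for multicalibration boosting under boundedness or Polyak–Łojasiewicz conditions. For non-convex losses, Mason *et al*. [9] and Chowdhary *et al*. [5] prove convergence to stationarity, and Nock and Mansour [12] obtain rates under weak learning and a regularity condition on the example weights. Attouch and Bolte [3] and Josz [8] analyze non-convex descent methods with bounded trajectories. Two obstacles keep these results from giving a rate for visual bits:

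- The objective is not convex in the combination weights, and the iterates can leave every bounded set. Neither duality nor a local analysis around a limit of the weights is available.
- The quantities usually assumed to be large can vanish. The edges may tend to zero for a restricted family of bits. On multi-label images, the combination weights may tend to zero even when every bit has a perfect edge.

We overcome both obstacles without changing the algorithm. We first prove a product bound on the *gap* to the limit, valid for every run, together with a rate whose constant is optimal and independent of the size of the data (Theorem 1). We then remove the edges from the bound (Theorem 3). To our knowledge, rates for boosting objectives in this generality were previously known only for convex losses. The limit need not be the global minimum, and Section 3 shows that this is a property of the algorithm itself.

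Our proofs build on several earlier ideas. Lemma 2 adapts the non-uniform Łojasiewicz inequality of Mei *et al*. [10], with a limit point in place of an optimal policy. The gradient inequality in Theorem 2 has a local counterpart for holomorphic germs [14] and a relative at infinity for semialgebraic functions [6], both with constants that depend on the function. Following the points of smallest gradient across level sets is a method of D'Acunto and Kurdyka [7], and Yomdin [18] bounds near-critical values on bounded domains. The difference is that our inequality holds on the whole space, with constants determined by the degree and the dimension alone.

## 2. A Convergence Analysis for Visual Bit Boosting

This section recalls the objective and the algorithm of [16] and then states the new bounds. All proofs are in the appendices.

### 2.1. The Framework

There are $N$ images $X_i=(x_{i,1},\ldots,x_{i,n_i})$, each with a non-empty label set $\mathbf y_i\subseteq\{1,\ldots,m\}$, where $m\ge2$. Let $M=\sum_i n_i$. Features may repeat, and sums over $x$ range over the distinct training features.

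**Objective function** An *assignment* $e$ gives every feature a probability vector $e(x,\cdot)$ over the categories. Its objective is

$$\mathcal L(e)=\sum_{i=1}^N\sum_{y\in\mathbf y_i}\frac1{P_i(y)},\qquad P_i(y)=\frac1{n_i}\sum_{j=1}^{n_i}e(x_{i,j},y).\tag{1}$$

A relevance function $f$ defines the assignment $e(x,y)\propto\exp f(x,y)$. For this assignment, put

$$U(x,y)=\sum_{i:\,y\in\mathbf y_i}\ \sum_{j:\,x_{i,j}=x}\frac1{n_iP_i(y)^2},\qquad \bar U(x)=\sum_y e(x,y)U(x,y),$$

$$V(x,y)=e(x,y)\,[U(x,y)-\bar U(x)]=-\frac{\partial\mathcal L}{\partial f(x,y)}.$$

Thus $V(x,y)$ is the weight $T^y_{i,j}$ of [16], summed over the occurrences of $x$. The definitions give $\sum_yV(x,y)=0$ and $\sum_x\bar U(x)=\mathcal L$.

**Visual bits** One bit per category forms an array $g(x,y)\in\{0,1\}$, whose *slope* is $\delta(g)=\sum_{x,y}V(x,y)g(x,y)$. The largest slope of any array is $\tau=\frac12\sum_{x,y}|V(x,y)|$. The *edge* of $g$ is $\gamma=\delta(g)/\tau$. Equivalently, $g$ has error $(1-\gamma)/2$ on the pseudo-labels $\operatorname{sign}V$ under weights proportional to $|V|$. Let

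$$W^\pm=\sum_{x,y,y':\ g(x,y)-g(x,y')=\pm1}U(x,y)\,e(x,y)\,e(x,y'),$$

so that $W^+-W^-=\delta(g)$.

**Algorithm** Starting from $f_0=0$, iteration $t$ obtains an array $g_t$ and sets

$$f_t=f_{t-1}+\alpha_tg_t,\qquad \alpha_t=\tfrac12\log(W_t^+/W_t^-).\tag{2}$$

This is Eqn. (13) of [16]. The quantities $W^\pm_t,\delta_t,\tau_t,\gamma_t$ are evaluated at $f_{t-1}$ and $g_t$. We call any such sequence a *run*, however its bits were found. In particular, the sampled SVM training of [16] produces a run.

Two conventions cover the degenerate cases. If $\delta_t\le0$, the algorithm exits, and we set $\alpha_t=\delta_t=\gamma_t=0$ from that iteration on. If $W_t^-=0<W_t^+$, Eqn. (2) is infinite, and any finite $\alpha_t\ge\log3$ may be used.

Let $\mathcal L_t$ be the objective at $f_t$. By Lemma 1 below, it decreases to a limit $\mathcal L_\infty$. We study the gap $E_t=\mathcal L_t-\mathcal L_\infty$.

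**Remark I** The bound of [16] reads

$$\mathcal L_T\le\mathcal L_0\prod_{t=1}^T\left(1-\frac{(\exp(\alpha_t)-1)^2}{\exp(2\alpha_t)+\eta_t}\right),\tag{3}$$

where $\eta_t$ is computed during the run. Each term of Eqn. (1) starts at $m$ and is always at least 1. Hence the product in any valid bound of this form is at least $1/m$, however large the $\alpha_t$ are.

**Remark II** If $m=2$ and every image has one feature and one label, then $\mathcal L-N$ is the exponential loss and Eqn. (2) is the AdaBoost update. Our setting therefore contains that of [11] for weak hypotheses with values in $\{-1,0,1\}$.

### 2.2. Convergence Bounds

We need a lower bound on the progress of one iteration and an upper bound on the progress that remains. The next two lemmas supply them. The first inequality of Lemma 1 is a form of the one-step bound of [16].

**Lemma 1** *In every iteration before an exit,*

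$$\mathcal L_{t-1}-\mathcal L_t\ \ge\ \delta_t\tanh\frac{\alpha_t}2\ \ge\ \frac{\delta_t^2}{2(W_t^++W_t^-)},$$

*and $W_t^++W_t^-\le\min\{\mathcal L_{t-1},\ \tfrac12\mathcal L_{t-1}+\tau_t\}$.*

**Lemma 2** *Let $e$ come from a relevance function, and let $\tau$ be evaluated at $e$. For every assignment $\bar e$ with finite objective,*

$$\mathcal L(e)-\mathcal L(\bar e)\le\tau\,\max_{x,y}\frac{\bar e(x,y)}{e(x,y)}.$$

Appendix A proves both lemmas. Assignments lie in a compact set even when $f_t$ diverges, so we may take $\bar e$ to be a limit point of the run. This yields our replacement for Eqn. (3).

**Theorem 1** *For every run there are numbers $\chi_t\ge1$ with $\chi_t\to1$ such that, for all $T$,*

$$E_T\le E_0\prod_{t=1}^T\left(1-\frac{\gamma_t}{\chi_t}\tanh\frac{\alpha_t}2\right).\tag{4}$$

*Furthermore,*

$$\limsup_{T\to\infty}\ \left(\frac{\mathcal L_T}{\mathcal L_\infty}-1\right)\sum_{t=1}^T\gamma_t^2\ \le\ 1.\tag{5}$$

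Eqn. (4) gives exponential convergence when the edges and the weights are bounded below. Eqn. (5) needs no condition on the weights. For the linear threshold bits of [16], the edges are automatically bounded below.

**Corollary 1** *If every $g_t$ maximizes the slope among linear threshold bits, then $E_T\le(1+o(1))M^2\mathcal L_\infty/T$. If, in addition, all features are distinct and every image has one label, then $E_T\le E_0\exp(-(1-o(1))T/(2M^2))$.*

Both statements are proved in Appendix B.

For a restricted family, such as decision stumps or a fixed pool of tests, $\tau_t$ can stay bounded away from zero. Then $\sum_t\gamma_t^2$ is finite and Eqn. (5) gives no rate. To handle this case, we must control the gap using only the directions that the family provides. The following inequality does so.

**Theorem 2** *Let $R=R_1/R_0$, where $R_0,R_1$ are real polynomials in $r$ variables of degree at most $k$, with $k\ge r\ge1$, and $R_0$ has no zero in $(0,\infty)^r$. Put*

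$$G(\theta)=R(\exp\theta_1,\ldots,\exp\theta_r),\qquad D=(r+2)(8k)^{r+1}.$$

*There is a set $K\subset\mathbb R$ of at most $rD^2$ points such that*

$$\operatorname{dist}(G(\theta),K)\le2\pi rD\,\|\nabla G(\theta)\|_\infty\qquad\text{for all }\theta\in\mathbb R^r.\tag{6}$$

The proof, in Appendix C, places points of nearly smallest gradient on an algebraic curve and bounds the logarithmic derivatives of its coordinates.

Now let $\mathcal G$ be any non-empty family of arrays closed under $g\mapsto1-g$, and let $r\le mM$ be the dimension of its linear span. For a run with bits from $\mathcal G$, let $\delta_t^*$ be the largest slope available in $\mathcal G$ in iteration $t$. This is the sup-norm of the gradient with respect to the combination weights of all arrays in $\mathcal G$.

Put $\rho_t=\delta_t/\delta_t^*$, with $\rho_t=1$ if $\delta_t^*=0$. This ratio measures only the quality of the search for bits. A *greedy* run has $\rho_t=1$ for all $t$, and one exists for every training set and family.

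**Theorem 3** *Let $\Lambda=2\pi r(r+2)(8rmM)^{r+1}$. There is a set $K$ of at most $\Lambda^2$ numbers, depending only on the training set and $\mathcal G$, such that every run with bits from $\mathcal G$ satisfies the following.*

*(a) If $\sum_t\rho_t^2=\infty$, then $\mathcal L_\infty\in K$, and there is a $t_0$ such that, for all $T>t_0$,*

$$E_T\le E_{t_0}\prod_{t=t_0+1}^T\left(1-\frac{\rho_t}\Lambda\tanh\frac{\alpha_t}2\right)\quad\text{and}\quad E_T\le\frac{2\Lambda^2\mathcal L_0}{\sum_{t=t_0+1}^T\rho_t^2}.\tag{7}$$

*(b) If $\rho_t\ge\rho>0$ for all $t$, then for every $\epsilon>0$, all but at most*

$$\frac{18\Lambda^3\mathcal L_0}{\rho^2\,\epsilon}\tag{8}$$

*iterations satisfy $\delta_t^*<\epsilon$ and $\operatorname{dist}(\mathcal L_{t-1},K)\le\Lambda\epsilon$.*

The proof is in Appendix D. In particular, every run with $\rho_t\ge\rho>0$ has $E_T=O(1/T)$. If its weights $\alpha_t$ are also bounded below, the gap decreases exponentially. This gives a precise form to the behavior anticipated in [16].

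## 3. Evaluation

Our evaluation is analytical. We test the bounds on three constructions whose runs can be followed explicitly, and compare them with earlier guarantees.

### 3.1. Training Sets and Bit Families

All three constructions have $m=2$. We describe an array by $b(x)=g(x,1)-g(x,2)\in\{-1,0,1\}$.

**Set I** has $s=2n^2$ images labeled $\{1,2\}$ and $n$ images labeled $\{1\}$. Each image has one feature. The features are distinct standard basis vectors, so every array consists of linear threshold bits. The family contains the arrays for which $b$ has a common nonzero value on the first $s$ features and is nonzero on exactly one of the others. This extends the three-example construction of [11].

**Set II** has $M$ images, each labeled $\{1\}$ and each with its own single feature. Alon and Vũ [2] show that there is a nonsingular $M\times M$ matrix $A$ with entries $\pm1$ whose inverse has an entry of absolute value at least $M^{M/2-o(M)}$. We negate rows of $A$ so that the row of $A^{-1}$ containing this entry is nonnegative. The family contains the arrays for which $b$ or $-b$ is a column of $A$.

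**Set III** has two images on the real line: $X_1=(-4,1,2,3)$ labeled $\{1\}$, and $X_2=(4,-1,-2,-3)$ labeled $\{2\}$. It uses linear threshold bits. Its *planar version* adds a second coordinate, equal to $1$ on $X_1$ and $-1$ on $X_2$.

### 3.2. Baseline Bounds

The first baseline is Eqn. (3). The second is the standard argument for smooth non-convex descent. Summing Lemma 1 gives $\sum_t\delta_t^2\le2\mathcal L_0^2$, so a greedy run has at most $2\mathcal L_0^2/\epsilon^2$ iterations with $\delta_t^*\ge\epsilon$. For steepest descent on general smooth functions, the exponent 2 cannot be lowered [4]. The third baseline is the convex theory of [11, 15].

### 3.3. Results

Table 1 compares the guarantees for a fixed training set.

Table 1. Convergence guarantees.

| Bound | Objective | Bits | Gap after $T$ iterations | Iterations with $\delta_t^*\ge\epsilon$ |
|---|---|---|---|---|
| Yang *et al*. [16] | Eqn. (1) | any | no rate | – |
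| Smooth descent | Eqn. (1) | greedy | no rate | $O(1/\epsilon^2)$ |
| [11, 15] | convex losses | greedy | $O(1/T)$ | – |
| Theorem 1 | Eqn. (1) | any | $(1+o(1))\mathcal L_\infty/\sum_{t\le T}\gamma_t^2$ | – |
| Theorem 3 | Eqn. (1) | $\rho_t\ge\rho>0$ | $O(1/T)$ | $O(1/\epsilon)$ |

Our bounds have three limitations. The constant in Eqn. (8) is exponential in $r$, so it improves on the second baseline only for small $\epsilon$. The gap is measured to the limit of the run. Finally, Eqn. (7) starts at an unspecified time $t_0$. The next theorem shows that the rates are tight and that none of these limitations can be removed in general.

**Theorem 4**

*(a) Greedy runs on Set I have $E_T=\Omega(1/T)$, $\delta_T^*=\Omega(1/T)$, and*

$$\liminf_{T\to\infty}\left(\frac{\mathcal L_T}{\mathcal L_\infty}-1\right)\sum_{t=1}^T\gamma_t^2\ \ge\ \frac{8n}{(8n+1)(1+2/n)^2}.$$

*The right side tends to 1 as $n\to\infty$. For $n=1$, every edge equals 1.*

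*(b) On Set II there is an $\epsilon>0$ for which every greedy run has at least $M^{M/2-o(M)}/\epsilon$ iterations with $\delta_t^*\ge\epsilon$. For $m=2$ and $\rho=1$, the upper bound in Eqn. (8) is $M^{O(M)}/\epsilon$.*

*(c) The greedy run on Set III has $\alpha_t=\frac12\log3$ and $\gamma_t=\frac12$ for all $t$. It converges to $8/3$, while the infimum of the objective is $2$. On the planar version, for every $T$ there is a run with all $\rho_t\ge\frac12$ and $E_T\ge\frac23$.*

The proof is in Appendix E.

## 4. Conclusion

This paper replaces the product bound of [16] by tight convergence rates for the same algorithm. In terms of the observed edges, the relative gap to the limit is asymptotically at most $1/\sum_t\gamma_t^2$, with an optimal constant. Without any assumption on the edges, greedy selection gives the rate $O(1/T)$, the same order as for AdaBoost, although the objective is non-convex and the iterates may diverge. The second result rests on a gradient inequality that applies to every objective that is a rational function of the exponentials of its parameters.

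## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1** Drop the index $t$, and let $e'$ and $P_i'$ denote values after the update. By the Cauchy–Schwarz inequality,

$$P_i(y)^2\le P_i'(y)\cdot\frac1{n_i}\sum_j\frac{e(x_{i,j},y)^2}{e'(x_{i,j},y)}.$$

Divide by $P_i(y)^2P_i'(y)$ and sum over $i$ and $y\in\mathbf y_i$:

$$\mathcal L(e')\le\sum_{x,y}U(x,y)\frac{e(x,y)^2}{e'(x,y)}=\sum_{x,y,y'}U(x,y)e(x,y)e(x,y')\exp\big(\alpha[g(x,y')-g(x,y)]\big).$$

The coefficients of the exponentials sum to $\mathcal L(e)$. Hence $W^++W^-\le\mathcal L(e)$, and

$$\begin{aligned}\mathcal L(e)-\mathcal L(e')&\ge W^+(1-\exp(-\alpha))-W^-(\exp\alpha-1)\\&=\tanh(\alpha/2)\,\big[\delta+W^+\exp(-\alpha)-W^-\exp\alpha\big].\end{aligned}$$

If $W^->0$, the bracket equals $\delta$, and

$$\tanh\frac\alpha2=\frac{\delta}{(\sqrt{W^+}+\sqrt{W^-})^2}\ge\frac{\delta}{2(W^++W^-)}.$$

If $W^-=0$, the bracket is at least $\delta$, and $\tanh(\alpha/2)\ge1/2=\delta/(2W^+)$.

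For the remaining claim, let $u_x=\sum_ye(x,y)g(x,y)$ and $v_x=\sum_yV(x,y)g(x,y)$. Feature $x$ contributes

$$(1-u_x)\big[\bar U(x)u_x+v_x\big]+u_x\big[\bar U(x)(1-u_x)-v_x\big]\le\tfrac12\bar U(x)+|v_x|$$

to $W^++W^-$. Since $\sum_yV(x,y)=0$, we have $|v_x|\le\frac12\sum_y|V(x,y)|$. Summing over $x$ gives $W^++W^-\le\frac12\mathcal L(e)+\tau$. ∎

**Lemma 2** Apply $1/P-1/\bar P\le(\bar P-P)/P^2$ to each term of Eqn. (1). This gives

$$\mathcal L(e)-\mathcal L(\bar e)\le\sum_{x,y}U(x,y)[\bar e(x,y)-e(x,y)]=\sum_{x,y}\frac{\bar e(x,y)}{e(x,y)}V(x,y).$$

The positive entries of $V$ sum to $\tau$, and the claim follows. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Theorem 1** Let $e_t$ be the assignment of $f_t$, and let $\Omega$ be the non-empty compact set of limit points of $(e_t)$. Throughout the run, $P_i(y)\ge1/\mathcal L_0$ for $y\in\mathbf y_i$. By continuity, $\mathcal L=\mathcal L_\infty$ on $\Omega$. Define

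$$\chi_t=\min_{\bar e\in\Omega}\max_{x,y}\frac{\bar e(x,y)}{e_{t-1}(x,y)}\ \ge1.$$

Every subsequence has a further subsequence along which $e_{t-1}$ converges to some $\bar e\in\Omega$. Along it, the ratio $\bar e/e_{t-1}$ tends to 1 where $\bar e>0$ and equals 0 elsewhere. Therefore $\chi_t\to1$.

Lemma 2 gives $\tau_t\ge E_{t-1}/\chi_t$. Since $\delta_t=\gamma_t\tau_t$, Lemma 1 yields

$$E_t\le E_{t-1}\left(1-\frac{\gamma_t}{\chi_t}\tanh\frac{\alpha_t}2\right).$$

This also holds after an exit, and Eqn. (4) follows.

Eqn. (5) is immediate if some $E_t$ is zero or if $\sum_t\gamma_t^2<\infty$. Otherwise the run never exits. The function $\tau\mapsto\tau^2/(\mathcal L+2\tau)$ is increasing, so Lemma 1 gives

$$E_{t-1}-E_t\ge\frac{\gamma_t^2\tau_t^2}{\mathcal L_{t-1}+2\tau_t}\ge\frac{\gamma_t^2E_{t-1}^2}{\chi_t^2\mathcal L_{t-1}+2\chi_tE_{t-1}}.$$

The last denominator tends to $\mathcal L_\infty$. Hence

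$$\frac1{E_t}-\frac1{E_{t-1}}\ge\frac{E_{t-1}-E_t}{E_{t-1}^2}\ge(1-o(1))\frac{\gamma_t^2}{\mathcal L_\infty}.$$

Summing over $t$ and using $\sum_t\gamma_t^2=\infty$ proves Eqn. (5). ∎

**Corollary 1** After an exit the gap is zero, so assume there is none. Choose a direction along which the distinct features have distinct projections. For a category $y$, take the feature with the largest $|V(x,y)|$. Thresholds just below and just above it give values of $\sum_xV(x,y)(2g(x,y)-1)$ that differ by $2\max_x|V(x,y)|$. One of these two bits, or its complement, therefore attains at least $\frac1M\sum_x|V(x,y)|$. Summing over $y$ gives $\gamma_t\ge1/M$, and Eqn. (5) proves the first claim.

For the second claim, let $y_x$ be the label of the image containing $x$. Then $U(x,y)=0$ for $y\ne y_x$, so

$$W^++W^-\le\sum_xU(x,y_x)e(x,y_x)(1-e(x,y_x))=\tau.$$

Lemma 1 gives $\tanh(\alpha_t/2)\ge\gamma_t/2$, and Eqn. (4) completes the proof. ∎

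## Appendix C. Proof of Theorem 2

We use Sard's theorem, and Landau's theorem with the constant of Ahlfors [1]: *if $h$ is holomorphic on the open disc of radius $\varrho$ about $v_0$, then its image contains a disc of every radius less than $\varrho|h'(v_0)|/2$.*

We may assume that $R$ is not constant. The distance to the empty set is infinite.

**Step 1: algebraic functions of one variable** Let $p(v,w)$ be a nonzero real polynomial of degree at most $D$. We claim that there is a set $Z\subset\mathbb R$ of at most $D^2$ points such that every positive differentiable solution of $p(v,w(v))=0$ near a point $v_0\notin Z$ satisfies

$$\left|\frac{w'(v_0)}{w(v_0)}\right|\le\frac{2\pi D}{\operatorname{dist}(v_0,Z)}.\tag{9}$$

As in [13], the reason is that an algebraic function takes each value a bounded number of times.

Let $q$ be the product of the distinct irreducible factors of $p$, omitting the factor $w$. Positive solutions of $p=0$ also solve $q=0$. If $q$ does not involve $w$, there is no solution on any interval and we take $Z=\emptyset$. Otherwise

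$$q(v,0)\cdot\operatorname{Res}_w(q,\partial_wq)$$

is a nonzero polynomial in $v$, because $q$ is squarefree and not divisible by $w$. Its degree is at most $D+D(D-1)=D^2$. Let $Z$ consist of the real parts of its complex zeros.

Take a finite $\varrho$ with $0<\varrho\le\operatorname{dist}(v_0,Z)$. On the open complex disc of radius $\varrho$ about $v_0$, the polynomial $q(v,\cdot)$ has constant degree and simple nonzero roots. These roots form holomorphic functions on the disc, no two of which meet. By continuity, one of them extends $w$. It has no zero, so $h=\log w$ is holomorphic on the disc.

Suppose that $\varrho|h'(v_0)|>2\pi D$. The image of $h$ then contains a disc of radius greater than $\pi D$, and hence $D+1$ points spaced $2\pi\mathrm i$ apart. So $w$ takes some value $w_0$ at $D+1$ distinct points, and $q(\cdot,w_0)$ vanishes identically. The constant $w_0$ is then a root function that meets $w$, and must equal it. This contradicts $h'(v_0)\ne0$ and proves Eqn. (9).

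**Step 2: polynomial relations** Fix $\varepsilon>0$. For $a\in(0,\infty)^r$ and $\lambda\in\mathbb R$, define

$$S(a)=\sum_{s=1}^r\big(a_s\,\partial_sR(a)\big)^2,\qquad H(a)=S(a)+\varepsilon\sum_{s=1}^r\frac1{a_s},$$

$$\Phi(a,\lambda)=\big(\lambda\nabla R(a)-\nabla H(a),\ R(a)\big)\in\mathbb R^{r+1}.$$

When $a_s=\exp\theta_s$, we have $S(a)=\|\nabla G(\theta)\|_2^2$.

The function $\partial_sR$ has denominator $R_0^2$ and a numerator of degree at most $2k-1$. Consequently $S$ has denominator $R_0^4$ and a numerator of degree at most $4k$. Put $B=R_0^5\prod_sa_s^2$. Then $B$, the components of $B\Phi$, and each $Ba_s$ are polynomials in $(a,\lambda)$ of degree at most $5k+2r+1\le8k$.

For fixed $s$, the linear map $p\mapsto B^Dp(\Phi,a_s)$ therefore sends polynomials of degree at most $D$ in $r+2$ variables to polynomials of degree at most $8kD$ in $r+1$ variables. The first space has the larger dimension:

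$$\binom{D+r+2}{r+2}=\frac{D+r+2}{r+2}\binom{D+r+1}{r+1}>(8k)^{r+1}\binom{D+r+1}{r+1}\ge\binom{8kD+r+1}{r+1}.$$

Hence there is a nonzero polynomial $p_s$ of degree at most $D$ with

$$p_s(\Phi(a,\lambda),a_s)=0\qquad\text{for all }a,\lambda.\tag{10}$$

**Step 3: points of nearly smallest gradient** Choose $c\in(0,\varepsilon)^r$ such that no $p_s(c,\cdot,\cdot)$ is the zero polynomial, and such that $(c,v)$ is a regular value of $\Phi$ for almost every $v$. Almost every $c$ has the first property, and almost every $c$ has the second by the theorems of Sard and Fubini. Let $K_\varepsilon$ be the union of the $r$ sets that Step 1 gives for the polynomials $p_s(c,\cdot,\cdot)$.

Call $v$ *good* if $(c,v)$ is a regular value of $\Phi$, $v$ is a regular value of $R$, and $v\notin K_\varepsilon$. Almost every $v$ is good. Let $a$ be a point for which $v=R(a)$ is good.

The function $H+\langle c,\cdot\rangle$ has compact sublevel sets in $(0,\infty)^r$. It therefore attains its minimum over $\{R=v\}$ at some point $z$, and

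$$S(z)\le H(a)+\langle c,a\rangle\le S(a)+\varepsilon\sum_s(a_s+1/a_s).$$

The Lagrange multiplier rule gives a $\lambda$ with $\Phi(z,\lambda)=(c,v)$. By the inverse function theorem, there is a smooth curve $(z(u),\lambda(u))$ through $(z,\lambda)$ with $\Phi(z(u),\lambda(u))=(c,u)$ for $u$ near $v$. Along it, $R(z(u))=u$, and Eqn. (10) gives $p_s(c,u,z_s(u))=0$. Differentiate $R(z(u))=u$ at $u=v$ and apply Eqn. (9):

$$1=\sum_sz_s\,\partial_sR(z)\,\frac{z_s'}{z_s}\le\sqrt{rS(z)}\ \frac{2\pi D}{\operatorname{dist}(v,K_\varepsilon)}.$$

In particular $K_\varepsilon$ is non-empty, and

$$\operatorname{dist}(R(a),K_\varepsilon)\le2\pi D\sqrt r\,\Big(S(a)+\varepsilon\sum_s(a_s+1/a_s)\Big)^{1/2}.\tag{11}$$

A non-constant analytic function maps every ball onto an interval of positive length. The points $a$ with $R(a)$ good are therefore dense, and Eqn. (11) holds for all $a$ by continuity.

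**Step 4: removing the perturbation** List $K_\varepsilon$, with repetitions, as a vector of length $rD^2$. Along some sequence $\varepsilon\to0$, these vectors converge in $[-\infty,\infty]^{rD^2}$. Let $K$ consist of the finite entries of the limit. For each fixed $a$, Eqn. (11) gives $\operatorname{dist}(R(a),K)\le2\pi D\sqrt{rS(a)}$. Since $S(a)\le r\|\nabla G(\theta)\|_\infty^2$, Eqn. (6) follows. ∎

## Appendix D. Proof of Theorem 3

Choose a basis $h_1,\ldots,h_r\in\mathcal G$ of the span of $\mathcal G$, and let $G(\theta)$ be the objective at $f=\sum_s\theta_sh_s$. Every $f_t$ has this form.

With $a_s=\exp\theta_s$, each $\exp f(x,y)$ is a monomial in $a$ of degree at most $r$. Thus $1/P_i(y)$ is a ratio of polynomials with positive coefficients and degree at most $rn_i$. Adding these fractions shows that $G$ satisfies the hypothesis of Theorem 2 with $k=rmM$. For this choice, $2\pi rD=\Lambda$ and $rD^2\le\Lambda^2$.

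We have $\partial G/\partial\theta_s=-\delta(h_s)$ and $\delta(1-h_s)=-\delta(h_s)$. Hence $\|\nabla G\|_\infty\le\delta_t^*$ at $f_{t-1}$. Theorem 2 and Lemma 1 give, for all $t$,

$$\operatorname{dist}(\mathcal L_{t-1},K)\le\Lambda\delta_t^*,\qquad\mathcal L_{t-1}-\mathcal L_t\ge\frac{(\rho_t\delta_t^*)^2}{2\mathcal L_0}.\tag{12}$$

**Part (a)** The second inequality shows that $\sum_t(\rho_t\delta_t^*)^2$ is finite, so $\liminf_t\delta_t^*=0$. The first then gives $\mathcal L_\infty\in K$.

Since $K$ is finite, there is a $t_0$ such that $\mathcal L_\infty$ is a nearest point of $K$ to $\mathcal L_t$ for all $t\ge t_0$. For $t>t_0$ we obtain $\delta_t\ge\rho_tE_{t-1}/\Lambda$. The first inequality of Lemma 1 now gives the product bound in Eqn. (7).

If $E_T=0$, the other bound is trivial. Otherwise Eqn. (12) gives, for $t_0<t\le T$,

$$\frac1{E_t}-\frac1{E_{t-1}}\ge\frac{\rho_t^2}{2\Lambda^2\mathcal L_0},$$

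and we sum over $t$.

**Part (b)** Consider the iterations with $\eta\le\delta_t^*<2\eta$. Every slope is at most $\mathcal L_0$, so there are none unless $\eta\le\mathcal L_0$. By Eqn. (12), their starting values $\mathcal L_{t-1}$ lie in at most $\Lambda^2$ intervals of length $4\Lambda\eta$. Since the objective never increases, any two of these values differ by at least $\rho^2\eta^2/(2\mathcal L_0)$. The number of such iterations is therefore at most

$$\Lambda^2\left(1+\frac{8\Lambda\mathcal L_0}{\rho^2\eta}\right)\le\frac{9\Lambda^3\mathcal L_0}{\rho^2\eta}.$$

Summing over $\eta=\epsilon,2\epsilon,4\epsilon,\ldots$ gives Eqn. (8). The bound on the distance to $K$ follows from Eqn. (12). ∎

## Appendix E. Proof of Theorem 4

Write $F(x)=f(x,1)-f(x,2)$, so that an iteration adds $\alpha b$ to $F$. A one-feature image contributes $1+\exp(-F)$ to the objective if it is labeled $\{1\}$, and $2+\exp(-F)+\exp F$ if it is labeled $\{1,2\}$.

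On Sets I and II, $W^+$ is the sum of the exponential terms that the iteration shrinks, and $W^-$ is the sum of those that it enlarges. When $W^->0$, both sums become $\sqrt{W^+W^-}$. The objective then falls by exactly $\delta^2/(\sqrt{W^+}+\sqrt{W^-})^2$.

**Part (a)** The doubly labeled features share one value $F_0$. Put $p=s\exp(-F_0)$ and $q=s\exp F_0$, so that $pq=s^2$. Let $w_1,\ldots,w_n$ be the values of $\exp(-F)$ on the other features, and let $w=\sum_jw_j$. Then

$$\mathcal L=2s+n+p+q+w,\qquad\tau=|p-q|+w.$$

A greedy iteration has $W^+=\max(p,q)+\max_jw_j$ and $W^-=\min(p,q)$. Hence $\delta=|p-q|+\max_jw_j$, which equals $\tau$ when $n=1$.

After the iteration, $|p-q|$ equals the new value of the selected $w_j$. Thus $|p-q|\le\max_jw_j\le1$ at all times. It follows that $\min(p,q)\ge s-1\ge1$ and $\exp(2\alpha)\le3$. Each iteration divides a largest $w_j$ by less than 2, so the $w_j$ stay within a factor of 2 of each other. Consequently

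$$\delta\ge w/n,\qquad\tau\le(1+2/n)w,\qquad\gamma\ge1/(n+2).$$

Lemma 1 gives $\delta_t\to0$, so $w\to0$, $p,q\to s$, and $\mathcal L_\infty=4s+n$. The gap is $E=(\sqrt p-\sqrt q)^2+w$, which lies in $[w,2w]$. Since $(\sqrt{W^+}+\sqrt{W^-})^2\ge4\sqrt{pq}=4s$,

$$E_{t-1}-E_t\le\frac{(1+2/n)^2}{4s}\,\gamma_t^2E_{t-1}^2.$$

In particular $E_t/E_{t-1}\to1$, and so

$$\frac1{E_t}-\frac1{E_{t-1}}\le(1+o(1))\frac{(1+2/n)^2}{4s}\gamma_t^2.$$

Summing, with $\sum_t\gamma_t^2=\infty$ and $s=2n^2$, gives the stated lower limit. As $\gamma_t\le1$, we get $E_T=\Omega(1/T)$. Finally, $\delta_T^*\ge E_{T-1}/(2n)=\Omega(1/T)$.

**Part (b)** Following [11], we use the fact that a small loss requires a large total weight. Let

$$\mu=\max_{\|\theta\|_1\le1}\min_j(A\theta)_j,$$

which is positive because $A$ is nonsingular. If $l$ indexes the distinguished row of $A^{-1}$, a maximizer $\theta$ satisfies $1\ge\theta_l\ge\mu\sum_j(A^{-1})_{lj}$. Hence $\mu\le M^{-M/2+o(M)}$. For large $M$ we have $\mu<1$, so every admissible $b$ has an entry $-1$, and $W^->0$.

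Let $w_t$ be the sum of $\exp(-F)$ over all features after iteration $t$. Then $w_0=M$ and $w_t=w_{t-1}/\cosh\alpha_t$. Combining the slopes of the columns with the coefficients $\theta$ shows that $\delta_t^*\ge\mu w_{t-1}$. Since $\delta_t^*\to0$, there is a first $T$ with $w_T<1/2$. All iterations $t\le T$ have $\delta_t^*\ge\mu/2$.

After iteration $T$, every feature has $F>\log2$. By the definition of $\mu$, this requires $\sum_{t\le T}\alpha_t\ge(\log2)/\mu$. A feature on which the last $b$ equals $-1$ shows that $\alpha_T\le\sum_{t<T}\alpha_t$.

Put $\ell_t=\log\cosh\alpha_t$. Then $\sum_{t<T}\ell_t\le\log(2M)$, and

$$\alpha_t=\ell_t+\log\big(1+\sqrt{1-\exp(-2\ell_t)}\big)\le\ell_t+\sqrt{2\ell_t}.$$

By the Cauchy–Schwarz inequality,

$$\frac{\log2}{2\mu}\le\sum_{t<T}\alpha_t\le\log(2M)+\sqrt{2T\log(2M)}.$$

Thus $T=\Omega(\mu^{-2}/\log M)$. Taking $\epsilon=\mu/2$ gives $T\ge M^{M/2-o(M)}/\epsilon$. The stated form of the upper bound follows from $r\le2M$ and $\mathcal L_0\le4M$.

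**Part (c)** Suppose that $F(x)=\beta\operatorname{sign}(x)$ with $\beta\ge0$, as holds initially. Let $\sigma=1/(1+\exp(-\beta))$. Then

$$P_1(1)=P_2(2)=P=\tfrac14+\tfrac12\sigma.$$

Moreover $V(x,1)=-V(x,2)=\pm\omega$, where $\omega=\sigma(1-\sigma)/(4P^2)$ and the sign is positive exactly on $X_1$. From left to right, the signs are $+,-,-,-,+,+,+,-$.

Comparing sums over half-lines shows that the unique best bits on these features are $g(x,1)=I(x>0)$ and $g(x,2)=I(x<0)$. They have $W^+=6\omega$ and $W^-=2\omega$, while $\tau=8\omega$. Hence $\alpha=\frac12\log3$ and $\gamma=\frac12$, and $F$ keeps its form. By induction $\beta\to\infty$, and $\mathcal L_t=2/P$ decreases to $8/3$. Signed combinations of thresholds realize any $F$ on the eight features, so the infimum of the objective is 2.

In the planar version, the same bits have $\rho_t\ge\gamma_t=\frac12$. Use them for $T$ iterations, and afterwards use the bits that identify the image from the second coordinate. These have $\delta=\tau$ and $W^-=0$, so $\rho_t=1$ and $\alpha_t\ge\log3$. The run converges to 2, and therefore $E_T\ge8/3-2=2/3$. ∎
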